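# Equilibrium revenues of two competing tariff arcs are EXPTIME-hard to approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tariff setting in a network whose tariff arcs have different owners. Each owner has one arc, each path contains at most one tariff arc, and the owners choose their tariffs simultaneously, possibly at random.

With a single owner and a bounded number of tariff arcs, optimal tariffs can be found in polynomial time. We show that with two arcs and two owners, and with data written in binary, it is EXPTIME-hard to approximate an owner's equilibrium revenue within any constant factor. This rules out a polynomial algorithm without any complexity assumption. For $\varepsilon$-equilibria of the two arc game we give an exponential time algorithm. It is a fully polynomial approximation scheme on a class that contains the hard instances. Finally, we show that every finite game with $m$ players can be reproduced with $m$ tariff arcs. Hence no such scheme exists for all two arc games, unless PPAD is solvable in polynomial time.

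*Subject Classification:* Networks, Pricing Games, Computational Complexity.

## 1 Introduction

In a tarification problem, agents put prices on the arcs that they own in a network, after which clients send their demands along cheapest paths. Most of the literature follows one agent and treats the tariffs of the others as constants. Labbé et al. [14] formulated this problem as a bilevel program and solved it in polynomial time for one tariff arc. Roch et al. [17] showed that it is strongly NP-hard in general. Van Hoesel et al. [11] proved that it is polynomial for every bounded number of tariff arcs.

We ask whether this last result survives when the other agents optimize as well. We take the simplest networks, the river networks of Bouhtou et al. [3], in which a client uses at most one tariff arc, and we give each arc its own owner. The resulting *tarification game* is Bertrand competition between sellers who face an explicit list of buyers with unit-demand preferences. Pure equilibria need not exist, so the agents may randomize.

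Chawla and Roughgarden [5] studied the efficiency of price competition in networks. Caragiannis et al. [4] studied pure equilibria in essentially our markets. They showed that existence is NP-hard to decide in general, but polynomial for a bounded number of sellers. Babaioff et al. [2] asked for the complexity of mixed equilibria when every buyer has the same value for all sellers within reach, a question taken up by Hajiaghayi and Shin [9]. In that model the case of two sellers has a closed-form solution. Feigenbaum et al. [8] proved EXPTIME-completeness for zero-sum games whose exponentially large payoff matrix is described by a circuit. Our input contains no circuit, only three numbers per client.

Our main result is that two competing arcs are provably intractable. With data in binary, it is EXPTIME-hard to approximate the revenue of one agent within any constant factor, whichever equilibrium is selected. The proof builds a market in which the distribution of one agent's tariff must record an exponentially long computation. The outcome of the computation determines which agent serves a large client.

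Two further results locate the difficulty. First, an $\varepsilon$-equilibrium of the two arc game can be found in exponential time, so the $\varepsilon$-version of the revenue problem is EXPTIME-complete. The algorithm is a fully polynomial approximation scheme if the number of *selective* clients, defined in section 2, is bounded. Our hard instances have none. Second, with selective clients, $m$ arcs can reproduce every finite game with $m$ players. The general two arc game is therefore PPAD-complete already at inverse polynomial precision.

Section 2 describes the model. Sections 3, 4 and 5 prove the three results in this order.

## 2 Model

We are given a directed graph with tariff arcs $1,\dots,m$, where arc $i$ belongs to agent $i$. All other arcs have a fixed nonnegative cost per unit of demand. Each client $k\in K$ has a source, a target and a demand $d_k>0$. We assume that each client has a path without tariff arcs, and no path with more than one.

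The *value* $v_{ki}$ is the amount per unit that client $k$ saves by using arc $i$ at tariff zero instead of his cheapest tariff-free path. We put $v_{ki}=0$ if there is no saving. The table of rational values and demands is called a *market*.

Every market comes from a network. Let $c=\max v_{ki}$, and give each client his own source and target, joined by an arc of cost $c$. Then join the source of $k$ to the tail of arc $i$ at cost $c-v_{ki}$, and the head of arc $i$ to the target of $k$ at cost zero.

At tariffs $p_1,\dots,p_m\ge0$, client $k$ takes an arc that maximizes $v_{ki}-p_i$, provided that this maximum is nonnegative. In line with [11, 14], ties go to the highest tariff. Remaining ties go to the lowest index. If $D_i(p)$ is the demand on arc $i$, the revenue of agent $i$ is $R_i(p)=p_iD_i(p)$. We write

$$\bar v_i=\max_k v_{ki},\qquad \Delta=\sum_k d_k,\qquad \Omega=\Delta\max_i\bar v_i ,$$

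and assume $\bar v_i>0$. All revenues lie in $[0,\Omega]$.

A strategy is a probability distribution on $[0,\infty)$, and the agents randomize independently. A strategy profile is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon$ in expected revenue by deviating. For $\varepsilon=0$ it is an *equilibrium*.

For $m=2$, a client is *captive* if one of his values is zero, and *committed* if $v_{ki}=\bar v_i$ for some $i$. A client who is neither is *selective*.

In the *$n$-grid game*, agent $i$ is restricted to the tariffs $j\bar v_i/n$, $j=1,\dots,n$. The existence argument below is the standard one for discontinuous games, see Reny [16].

**Lemma 1.** *Every $\varepsilon$-equilibrium of the $n$-grid game is an $(\varepsilon+\Omega/n)$-equilibrium of the tarification game. Every market has an equilibrium.*

*Proof.* The demand $D_i$ is nonincreasing in $p_i$. Rounding a tariff in $[\bar v_i/n,\bar v_i]$ down to the grid therefore loses at most $\Omega/n$. All other tariffs earn at most $\Omega/n$. This proves the first claim.

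Let $x^n$ be an equilibrium of the $n$-grid game. Along a subsequence, $x^n$ converges weakly to a profile $x$, and $R_i(x^n)$ converges to some $u_i$.

Let $a'<a$. Let $D_i^\circ(p_{-i})$ be the demand of the clients who strictly prefer arc $i$ at tariff $a'$ to all their alternatives. This function is lower semicontinuous, and $D_i(a,\cdot)\le D_i^\circ\le D_i(a',\cdot)$. By the first claim, $u_i\ge a'D_i(a,x_{-i})$. Letting $a'$ tend to $a$ gives $u_i\ge R_i(a,x_{-i})$ for all $a$. In particular, $u_i\ge R_i(x)$.

Since ties go to the highest tariff, $\sum_iR_i$ is upper semicontinuous, so $\sum_iR_i(x)\ge\sum_iu_i$. Thus $R_i(x)=u_i$ for all $i$, and $x$ is an equilibrium. $\square$

## 3 Two Arc Tarification Game

In this section we fix a language $\mathcal L$ in EXPTIME and a word $\omega$. We encode the computation on $\omega$ first in a system of linear inequalities, then in an auxiliary game, and finally in a market. All numbers that occur have polynomially many bits.

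The inequalities must tolerate exponentially small errors over exponentially many steps. We achieve this with the low-degree technique that Feige and Kilian [7] used for refereed games, together with the linearization step of Shen [18]. Robust systems of this kind also arise from the no-signaling proofs of Kalai et al. [12].

**Lemma 2.** *In polynomial time we can compute a power of two $S$, an index $j_0$, a rational $\eta_0\in(0,1]$, and a Boolean circuit for the entries of a matrix $A=(A_{ij})_{0\le i,j<S}$ over $\{-1,0,1\}$, such that:*

*(a) $Ay\ge0$ has a solution $y\in[0,1]^S$ with $y_0=1$.*

*(b) If $y\in[0,1]^S$, $y_0=1$ and $(Ay)_i\ge-\eta_0$ for all $i$, then $y_{j_0}\ge7/8$ if $\omega\in\mathcal L$, and $y_{j_0}\le1/8$ otherwise.*

*Proof.* Take a one-tape machine for $\mathcal L$. For some $k$ polynomial in $|\omega|$, its computation can be written as $2^k+1$ configurations, each a cyclic word of length $2^k$ over a fixed alphabet $\Sigma$. Each symbol is a fixed function $\psi$ of three adjacent symbols of the previous configuration. The first configuration has $O(|\omega|)$ nonblank cells. Cell $0$ of the last one holds a symbol $\mathsf{acc}$ if and only if $\omega\in\mathcal L$.

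Put $J=3|\Sigma|k^2$ and $T=(k+1)2^k$. Let $\mathbb F$ be the smallest field of order $2^{2\cdot3^l}\ge4JT$. These fields have the explicit defining polynomials $X^{2\cdot 3^l}+X^{3^l}+1$, see [15]. Embed $\Sigma$ in $\mathbb F$ with the blank as zero, and interpolate $\psi$ by a polynomial of degree less than $|\Sigma|$ in each variable.

Index the cells by $z\in\{0,1\}^k$. The two neighbours of $z$ are given by

$$z^+_i=z_i+\prod_{j<i}z_j,\qquad z^-_i=z_i+\prod_{j<i}(1+z_j).$$

Let $f_0$ be the multilinear extension of the first configuration, which can be evaluated in polynomial time. For $0\le\tau<T$, let $i\in\{0,\dots,k\}$ be the residue of $\tau$ modulo $k+1$, and define

$$f_{\tau+1}(z)=\begin{cases}\psi\big(f_\tau(z^-),f_\tau(z),f_\tau(z^+)\big)&\text{if } i=0,\\ (1+z_i)\,f_\tau(z)|_{z_i=0}+z_i\,f_\tau(z)|_{z_i=1}&\text{if } i>0.\end{cases}\tag{1}$$

The second operation replaces every positive power of $z_i$ by $z_i$. Hence every $f_\tau$ has total degree at most $J$, and $f_T$ is the multilinear extension of the last configuration.

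Fix distinct $\lambda_1,\lambda_2,\lambda_3\in\mathbb F$. For $z\in\mathbb F^k$, let $c_{\tau z}$ be the curve of degree at most two that passes, at these parameters, through the points where (1) evaluates $f_\tau$. If there are only two points, we repeat one. For a univariate polynomial $h$, let $\Psi_{\tau z}(h)$ be the right hand side of (1) with the values $h(\lambda_j)$ in place of those evaluations. Thus $f_{\tau+1}(z)=\Psi_{\tau z}(f_\tau\circ c_{\tau z})$.

Besides $y_0$, we use variables $X(\tau,z,a)$ for $a\in\mathbb F$, and $Y(\tau,z,h)$ for $h$ of degree at most $2J$. The inequalities, for all $\tau<T$, $z\in\mathbb F^k$ and $a,\lambda\in\mathbb F$, are

$$X(0,z,a)\le0\ \text{ if }a\ne f_0(z),\qquad\qquad \sum_aX(T,0,a)\ge y_0,\tag{2}$$

$$\sum_{h:\,h(\lambda)=a}Y(\tau,z,h)\le X(\tau,c_{\tau z}(\lambda),a),\tag{3}$$

$$X(\tau+1,z,a)\le\sum_{h:\,\Psi_{\tau z}(h)=a}Y(\tau,z,h).\tag{4}$$

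Variables and inequalities have names of polynomial length, and each coefficient is computable in polynomial time. Padding with zero rows and columns gives $A$. Let $y_{j_0}$ be $X(T,0,\mathsf{acc})$, and put $\eta_0=1/(100T|\mathbb F|)$.

For (a), give the value one to $y_0$ and to all $X(\tau,z,f_\tau(z))$ and $Y(\tau,z,f_\tau\circ c_{\tau z})$. Give the value zero to the other variables.

For (b), let $e_\tau=\max_z\sum_{a\ne f_\tau(z)}X(\tau,z,a)$. By (2), $e_0\le|\mathbb F|\eta_0$. Fix $\tau$ and $z$, and let $E$ be the sum of $Y(\tau,z,h)$ over all $h\ne f_\tau\circ c_{\tau z}$. Each such $h$ differs from $f_\tau\circ c_{\tau z}$ at all but at most $2J$ points. Summing (3) over all $\lambda$ and all $a\ne f_\tau(c_{\tau z}(\lambda))$ therefore gives

$$(|\mathbb F|-2J)E\le|\mathbb F|\,(e_\tau+|\mathbb F|\eta_0).$$

Summing (4) over $a\neq f_{\tau+1}(z)$ then yields

$$e_{\tau+1}\le\frac{e_\tau+2|\mathbb F|\eta_0}{1-1/(2T)}.$$

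Since $(1-1/(2T))^T\ge1/2$, we get $e_T\le2(2T+1)|\mathbb F|\eta_0\le0.06$. If $\omega\notin\mathcal L$, then $y_{j_0}\le e_T\le 1/8$. Otherwise (2) gives $y_{j_0}\ge1-\eta_0-e_T\ge7/8$. $\square$

A client compares two tariffs through their difference. The constraints that a market can impose therefore come in families of translates, and we next replace the circuit by such families. A *shift system* on variables $x_1,\dots,x_{N-1}$ is a list of *rules*

$$\sum_j\alpha_j\,x_{\delta_j+t}\ge\beta\qquad(t=0,1,\dots,\ell),\tag{5}$$

where $1\le\delta_j\le N-1-\ell$. A rule is specified by the numbers $\alpha_j,\delta_j,\beta,\ell$, written in binary. An *$\eta$-solution* is a real vector that violates no inequality by more than $\eta$.

**Lemma 3.** *In polynomial time we can compute a shift system, an index $o$ and a rational $\eta\in(0,1]$, such that:*

*(a) The system has a solution $x^*$ with entries in $[0,1]$.*

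*(b) Every $\eta$-solution has $x_o\ge3/4$ if $\omega\in\mathcal L$, and $x_o\le1/4$ otherwise.*

*(c) Every rule has $\sum_j|\alpha_j|=4$ and $|\beta|\le4$.*

*Proof.* Write $t=jS+i$ with $0\le i,j<S$. Take a circuit of NAND gates, say $n$ of them, that reads the bits of $t$ and has four outputs. For $c\in\{-1,0,1\}$, the output $g^c$ indicates that $A_{ij}\ne c$. The output $g^{\rm end}$ indicates that $i=S-1$.

We divide the variables into consecutive blocks, each indexed from zero. There is a block of length $S^2$ for every input bit and every gate, a block $w$ of length $S^2$, and a block $z$ of length $S^2+S$. Each of the following conditions consists of a bounded number of rules.

1. All variables lie in $[0,1]$.
2. The block $b$ of input bit $l$ satisfies $b_t=0$ for $t<2^l$, and $b_{t+2^l}=1-b_t$.
3. A gate $g$ with inputs $g',g''$ satisfies $g_t\ge1-g'_t$, $g_t\ge1-g''_t$ and $g_t\le2-g'_t-g''_t$.
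4. $w_0\ge1$ and $|w_{t+1}-w_t|\le g^{\rm end}_t$.
5. $z_t\le\frac12\le z_{S^2+t}$ for $t<S$.
6. $2S(z_{t+S}-z_t)\le c\,w_t+2g^c_t$ for $c\in\{-1,0,1\}$.

Let $x_o$ be the variable $w_{j_0S}$. For (a), give the bits and gates their true values, take $y$ from lemma 2(a), and put

$$w_{jS+i}=y_j,\qquad z_{jS+i}=\frac12+\frac1{2S}\sum_{j'<j}A_{ij'}y_{j'}.$$

Now consider an $\eta$-solution. The input bits are within $S^2\eta$ of their true values, and each gate at most triples this bound. All gates are thus within $e=3^nS^2\eta$ of their true values. Condition 4 gives $|w_{jS+i}-w_{jS}|\le2Se$.

Put $y_0=1$, and for $j>0$ let $y_j$ be the point of $[0,1]$ nearest to $w_{jS}$. Then $|y_j-w_{jS}|\le\eta$ for all $j$. Fix $i$ and sum condition 6 over $j$, with $t=jS+i$ and $c=A_{ij}$. By condition 5,

$$-4S\eta\le(Ay)_i+S(2Se+2e+2\eta),$$

so $(Ay)_i\ge-10S^2e$. Choose $\eta$ such that $10S^2e=\eta_0$. Then $\eta\le1/8$, and (b) follows from lemma 2(b).

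All our rules have $|\beta|\le\sum_j|\alpha_j|$. We obtain (c) by scaling each rule and decreasing $\eta$ accordingly. $\square$

We now turn the shift system into an auxiliary game. Fix an integer $H\ge1$ and put

$$\Theta=H+2,\qquad \sigma=\frac1{100N\Theta},\qquad \xi=\frac\eta{1000},\qquad \kappa=\sigma^2\xi^2,\qquad \zeta=\frac\kappa{100H}.$$

A *row* consists of a constant $\beta$ and a list of *terms* $(w,\delta)$, with weight $w>0$ and offset $\delta$. We use the following rows.

- For each rule (5) there is a row with the same $\beta$. It has the term $(\alpha_j,\delta_j)$ for each $\alpha_j>0$, the term $(|\alpha_j|,N+\delta_j)$ for each $\alpha_j<0$, and the term $(1,3N-\ell)$.
- There are two *balancing rows*, with $\beta=0$ and $\ell=N$. The first has terms $(2,0),(2,N),(1,2N)$. The second has terms $(4,2N),(1,2N)$.
- The *no-row* has $\beta=\kappa/2$ and the single term $(\kappa,o)$.
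- The *yes-row* has $\beta=-\kappa/2$ and the single term $(\kappa,N+o)$.

Rows of the first two kinds are called *ordinary*. Each consists of the term $(1,3N-\ell)$ and further terms of total weight four. Number the rows $1,\dots,I$, with the yes-row last, and put $W=5I/\sigma$. Let $\rho(s)=4\max\{0,3N-s\}$. With sums running over the terms of row $i$, define

$$b_i=\beta_i+\sum w\,\rho(\delta),\qquad \Gamma_i(t,s)=\sum\frac w\sigma\,\mathbf 1[s>\delta+t].$$

Note that $|b_i|\le64N\le W/2$ and $0\le\Gamma_i\le5/\sigma\le W/4$.

Let $\theta_1,\dots,\theta_I\in[1,\Theta]$ be arbitrary. In the *discount game*, player 1 chooses a row $i$ and a discount $t\in[0,W]$, while player 2 chooses a discount $s\in[0,W]$. Their respective payoffs are

$$b_i-20t-\Gamma_i(t,s)\qquad\text{and}\qquad\Gamma_i(t,s)-\theta_is.\tag{6}$$

The next proof shows that the tail of player 2's distribution must be close to $\sigma(\rho+\varphi)$, where $\varphi$ holds a solution of the shift system on $[0,N]$ and its negative on $[N,2N]$.

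**Lemma 4.** *In every $\zeta$-equilibrium of the discount game, the yes-row has probability at least $3/4$ if $\omega\in\mathcal L$, and at most $1/(20H)$ otherwise.*

*Proof.* Let $\sigma g(s)$ be the probability that the discount of player 2 exceeds $s$. Put $\varphi=g-\rho$, and let $\theta$ be the expectation of $\theta_i$. The expected payoff of $(i,t)$ is

$$V_i(t)=b_i-20t-\sum w\,g(\delta+t).$$

Let $u$ be the supremum of these payoffs, so that $\mathbb E\,V_i(t)\ge u-\zeta$. The expected payoff of player 2 is

$$\mathbb E\big[b_i-20t-V_i(t)\big]-\theta\sigma\int_0^\infty g.\tag{7}$$

An ordinary row has total weight five, and $\rho$ has slope $-4$ on $[0,3N]$. Hence, for ordinary rows,

$$V_i(t)=\beta_i-\sum w\,\varphi(\delta+t)\qquad(0\le t\le\ell).\tag{8}$$

*A deviation of player 2.* Put $\varphi^*(t)=x^*_t$ and $\varphi^*(N+t)=-x^*_t$ for $t=1,\dots,N-1$. Let $\varphi^*$ vanish at all other integers, and interpolate linearly. Then $\int\varphi^*=0$. The function $g^*=\rho+\varphi^*$ has slopes in $[-5,0]$, vanishes from $3N$ on, and satisfies $\sigma g^*(0)\le1$. So $\sigma g^*$ is the tail of a strategy. Let $V^*_i$ be the corresponding payoffs of player 1.

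For an ordinary row, (8) gives $V^*_i\le0$ at the integers of $[0,\ell]$, and hence on all of $[0,\ell]$. Beyond $\ell$, the term $(1,3N-\ell)$ contributes zero, and the contribution of the other terms decreases at rate at most $4\cdot5=20$. So $V^*_i$ is nonincreasing there. For the two remaining rows, $V^*_i$ is nonincreasing and $V^*_i(0)\le\kappa/2$. Thus $V_i^*\le\kappa/2$ everywhere.

By (7), this deviation gains at least $u-\zeta-\kappa/2+\theta\sigma\int\varphi$. The gain is at most $\zeta$, so

$$u+\theta\sigma\int_0^\infty\varphi\le\kappa.\tag{9}$$

*The balancing rows are almost tight.* By (8), the functions

$$e_1(t)=u+2\varphi(t)+2\varphi(N+t)+\varphi(2N+t),\qquad e_2(t)=u+5\varphi(2N+t)$$

are the slacks $u-V_i(t)$ of the balancing rows on $[0,N]$, and so are nonnegative. We have

$$\varphi(t)+\varphi(N+t)+\varphi(2N+t)=\tfrac12e_1(t)+\tfrac1{10}e_2(t)-\tfrac35u,$$

and $\varphi\ge0$ beyond $3N$. Therefore (9) implies

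$$\Big(1-\frac35N\theta\sigma\Big)u+\frac\sigma{10}\int_0^N(e_1+e_2)\le\kappa.$$

The coefficient of $u$ lies in $[\frac12,1]$, so $u\le2\kappa$. The no-row at $t=0$ shows that $u\ge-\kappa/\sigma$. It follows that $|u|\le\xi$ and $\int_0^N(e_1+e_2)\le20\kappa/\sigma^2=20\xi^2$.

Since $g$ is nonincreasing, so is $e_j(t)-20t$. For $t\in[1,N]$, integration over $[t-\xi,t]$ gives $\xi(e_j(t)-20\xi)\le20\xi^2$, that is, $e_j(t)\le40\xi$. Consequently,

$$|\varphi(2N+t)|\le9\xi,\qquad|\varphi(t)+\varphi(N+t)|\le25\xi\qquad(1\le t\le N).\tag{10}$$

*The strategy encodes a solution.* Consider the row of a rule (5) and an integer $t\in[0,\ell]$. From $V_i(t)\le\xi$, (8) and (10), we get

$$\sum_j\alpha_j\,\varphi(\delta_j+t)\ge\beta-\xi-9\xi-4\cdot25\xi\ge\beta-\eta.$$

So $(\varphi(1),\dots,\varphi(N-1))$ is an $\eta$-solution. By lemma 3, $\varphi(o)\ge3/4$ if $\omega\in\mathcal L$, and $\varphi(o)\le1/4$ otherwise.

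*Player 1 avoids the wrong answer.* For $t\in[0,1]$ we have

$$V_{\rm no}(t)=\kappa\big(\tfrac12-\varphi(o+t)\big)-(20-4\kappa)t,$$

$$V_{\rm yes}(t)=-\kappa\big(\tfrac12+\varphi(N+o+t)\big)-(20-4\kappa)t.$$

The function $\varphi(s)-4s$ is nonincreasing on $[0,3N]$. With (10), this gives

$$\varphi(N+o+t)\ge-\varphi(o+t)-25\xi\ge-\varphi(o)-4t-25\xi,$$

$$\varphi(o+t)\ge-\varphi(N+o)-4t-25\xi\ge\varphi(o)-4t-50\xi.$$

Hence $V_{\rm no}(t)\le\kappa(\frac12-\varphi(o)+50\xi)$ and $V_{\rm yes}(t)\le\kappa(\varphi(o)-\frac12+50\xi)$, where $50\xi\le1/20$. For $t>1$ both payoffs are below $-1$, because $b_i\le1$ for these rows.

The row with the wrong answer thus pays at most $-\kappa/5$ for every $t$. By (10), the row with the right answer has a positive payoff at $t=0$, so $u\ge0$. The wrong row therefore has probability at most $5\zeta/\kappa=1/(20H)$. This settles the case $\omega\notin\mathcal L$.

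*Player 1 rarely uses ordinary rows.* If $t>4N$, then $V_i(t)\le64N-80N\le-1$, so this event has probability at most $\zeta$. Let $\pi$ be the probability of an ordinary row with $t\le4N$. The discount $s=8N$ gives player 2 at least $5\pi/\sigma-8N\Theta$, whereas the payoff (7) is at most $64N+\zeta$. Hence $5\pi/\sigma\le75N\Theta$, that is, $\pi\le0.15$. If $\omega\in\mathcal L$, the yes-row therefore has probability at least $1-0.15-\zeta-0.05\ge3/4$. $\square$

It remains to realize the discount game by a market. We let the tariffs be so large that discounts are tiny by comparison, which makes revenue almost additive in the discount and the contested demand. Put

$$Q=\lceil4W^2/\zeta\rceil,\qquad L=\Theta Q,\qquad M=\lceil100WIL/\zeta\rceil,$$

$$P_i=M+iL,\qquad B_i=\frac{M(20M+b_i)}{P_i}\qquad(1\le i\le I),$$

and $B_{I+1}=0$. Since $M\le P_i\le2M-Q$, we have

$$B_i\ge9M,\qquad\Big|\frac{B_i}M-20\Big|\le\frac{21IL}M,\qquad B_i-B_{i+1}\ge L.\tag{11}$$

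For $i<I$, the last bound follows from $B_i-B_{i+1}\ge20M^2L/(P_iP_{i+1})-128N\ge5L-128N$.

The market has one client with values $(0,Q)$ and demand $Q$, and one group of clients for each row. Group $i$ contains:

- for each term $(w,\delta)$ of row $i$, a client with values $(P_i+\delta,Q)$ and demand $w/\sigma$;
- if $i=I-1$, a large client with values $(P_i+Q,Q)$ and demand $HQ$;
- a captive client with values $(P_i,0)$, whose demand brings the total of the group to $B_i-B_{i+1}$.

In each group, the clients of the first two kinds have total demand at most $W+HQ\le L-Q$. By (11), the captive demand is positive. No client is selective.

The *windows* of agent 1 consist of the tariffs $P_i-t$ with $t\in[0,W]$. The window of agent 2 consists of the tariffs $Q-s$ with $s\in[0,W]$.

Suppose that the tariffs are $P_i-t$ and $Q-s$, with $0\le t\le W$ and $0\le s\le Q$. All clients in groups above $i$ use arc 1, and no client in a group below $i$ does. In group $i$, the client of a term uses arc 2 precisely when $s>\delta+t$, and all others use arc 1. Hence

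$$R_1=(P_i-t)\big(B_i-\Gamma_i(t,s)\big),\qquad R_2=(Q-s)\big(\theta_iQ+\Gamma_i(t,s)\big).\tag{12}$$

Here $\theta_iQ$ equals $Q$ plus the demand of the non-captive clients in groups below $i$. Thus $\theta_i\in[1,2]$ for $i<I$, and $\theta_I\in[H+1,H+2]$. We use these $\theta_i$ in the discount game.

**Lemma 5.** *Let $\varepsilon=\zeta/(20\Omega)$. In every $\varepsilon$-equilibrium of this market, each agent leaves his windows with probability at most $\varepsilon$. The strategies conditioned on the windows form a $\zeta$-equilibrium of the discount game.*

*Proof.* Write $r_1=R_1/M-20M$. Against any tariff of agent 2, the tariff $P_1$ attracts demand at least $B_1-W/4$. It therefore yields $r_1\ge b_1-W/2\ge-W$.

Let $p$ be a tariff outside the windows of agent 1. If $p>P_I$, then $R_1\le2MW$, so $r_1\le-6W$. Otherwise, take the least $i$ with $p\le P_i$, and put $t=P_i-p>W$. Of the groups below $i$, only the non-captive clients of group $i-1$ can use arc 1, and only if $t\ge L-Q$. Their demand is then at most $t$. By (11),

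$$r_1\le b_i-9t+2t\le-6W.$$

So $p$ always earns at least one unit less than $P_1$. Hence agent 1 leaves his windows with probability at most $\varepsilon$.

Against a tariff in window $i$, agent 2 earns $\theta_iQ^2$ by charging $Q$. A higher tariff earns nothing. A discount $s>W$ earns at most $\theta_iQ^2-3QW/4\le\theta_iQ^2-2$. In expectation, $Q$ thus beats each tariff outside the window by at least $2(1-\varepsilon)-\varepsilon\Omega\ge1$. So agent 2 also leaves his window with probability at most $\varepsilon$.

Conditioning one strategy changes any expected revenue by at most $\varepsilon\Omega$. In the conditioned profile, no deviation therefore gains more than $\varepsilon+3\varepsilon\Omega\le\zeta/5$. On the windows, (11) and (12) give

$$\big|r_1-(b_i-20t-\Gamma_i)\big|\le\frac{22WIL}M\le\frac\zeta4,$$

$$\Big|\frac{R_2}Q-\theta_iQ-(\Gamma_i-\theta_is)\Big|\le\frac{W^2}Q\le\frac\zeta4.$$

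The term $\theta_iQ$ does not depend on $s$, and $M,Q\ge1$. Hence no deviation gains more than $\zeta/5+\zeta/2$ under the payoffs (6). $\square$

**Theorem 1.** *Let $\mathcal L$ be in EXPTIME. From a word $\omega$ and an integer $\lambda\ge2$ we can compute in polynomial time a market with two arcs and no selective clients, and rationals $\varepsilon,R>0$, all written in binary, with the following property. In every $\varepsilon$-equilibrium, and so in every equilibrium, agent 2 earns at least $\lambda R$ if $\omega\in\mathcal L$, and at most $R$ otherwise.*

*Proof.* Take the market above with $H=6\lambda$, and put $R=4Q^2$. We apply lemmas 4 and 5 together with (12). If $\omega\in\mathcal L$, comparison with the tariff $Q$ shows that agent 2 earns at least

$$\tfrac34(H+1)Q^2-\varepsilon\Omega-\varepsilon\ge\tfrac34HQ^2\ge\lambda R.$$

If $\omega\notin\mathcal L$, the conditioned expectation of $\theta_i$ is at most $2+\frac1{20}$. Agent 2 then earns at most $(2+\frac1{20})Q^2+QW+2\varepsilon\Omega\le R$. $\square$

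**Corollary 1.** *Let $c\ge1$ be a constant. No polynomial time algorithm computes, for every two arc market written in binary, a number within a factor $c$ of the revenue of agent 2 in some equilibrium. The same holds if tariffs must be integers.*

*Proof.* Equilibria exist by lemma 1. With $\lambda>c^2$ in theorem 1, such an algorithm would give P = EXPTIME, contrary to the time hierarchy theorem [10].

For integer tariffs, multiply all values by an integer $n\ge\Delta/\varepsilon$. Rounding a tariff down loses at most $\Delta$. An equilibrium in integer tariffs, divided by $n$, is therefore an $\varepsilon$-equilibrium of the original market. $\square$

## 4 Tarification Game with Few Selective Clients

In this section we compute approximate equilibria for two arcs. The revenues of the agents do not have a constant sum. Their demands, however, add up to a matrix of low rank when there are few selective clients. We therefore state the equilibrium conditions in terms of demands, and then use a subdivision into boxes, as Kannan and Theobald [13] did for games of fixed rank.

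Let $r$ be the number of selective clients. Let $X_{jl}$ and $Y_{jl}$ be the demands on arcs 1 and 2 at tariffs $(j\bar v_1/n,\,l\bar v_2/n)$, divided by $\Delta$. With $x$ and $y$ ranging over probability vectors of length $n$, define the polytopes

$$\mathcal X=\{(x,w):0\le w\le1,\ (x^{\top}Y)_l\le wn/l\ \text{ for all }l\},$$

$$\mathcal Y=\{(y,u):0\le u\le1,\ (Xy)_j\le un/j\ \text{ for all }j\}.$$

On $\mathcal X\times\mathcal Y$, let

$$\Phi=\sum_jx_j\Big(\frac{un}j-(Xy)_j\Big)+\sum_ly_l\Big(\frac{wn}l-(x^\top Y)_l\Big).\tag{13}$$

**Lemma 6.** *The minimum of $\Phi$ is zero. At every point of $\mathcal X\times\mathcal Y$, the pair $(x,y)$ is an $\Omega\Phi$-equilibrium of the $n$-grid game.*

*Proof.* All summands of (13) are nonnegative. They vanish if $(x,y)$ is an equilibrium of the grid game with revenues $\bar v_1\Delta u$ and $\bar v_2\Delta w$.

At any point of $\mathcal X\times\mathcal Y$, no grid tariff earns agent 1 more than $\bar v_1\Delta u$. His gain from a deviation is thus at most

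$$\bar v_1\Delta\sum_jx_j\,\frac jn\Big(\frac{un}j-(Xy)_j\Big)\le\Omega\Phi.$$

The same argument applies to agent 2. $\square$

**Theorem 2.** *Consider a two arc market with $r$ selective clients. Let $\varepsilon>0$ and $n=\lceil4\Omega/\varepsilon\rceil$. An $\varepsilon$-equilibrium can be found by solving $2n^{2r+4}$ linear programs, each of size polynomial in $n$ and the input size. For bounded $r$, the running time is polynomial in the input size and $\Omega/\varepsilon$.*

*Proof.* A client avoids both arcs precisely when both tariffs exceed his values. Hence

$$x^\top(X+Y)y=1-\sum_k\frac{d_k}\Delta\,\Pr\nolimits_x[p_1>v_{k1}]\,\Pr\nolimits_y[p_2>v_{k2}].$$

On the grid, one of the two probabilities is identically one for a captive client, and identically zero for a committed client. We can therefore write

$$\Phi=a(x)+b(y)+\sum_{h=1}^{r+2}f_h(x,w)\,g_h(y,u),$$

with $a,b,f_h,g_h$ affine. Here $f_1=\sum_j x_j/j$, $g_1=nu$, $f_2=w$ and $g_2=\sum_ly_ln/l$. Each selective client $k$ contributes one further product, with $f_h=\Pr_x[p_1>v_{k1}]$. Thus $0\le f_h\le1$, $g_h\ge0$ and $\sum_hg_h\le3n$.

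Cover $[0,1]^{r+2}$ by $n^{2r+4}$ boxes of side $1/n^2$. For each box, with lower corner $c$, we solve two linear programs. The first minimizes $a(x)$ over the points of $\mathcal X$ for which $f(x,w)$ lies in the box. The second minimizes $b(y)+\sum_hc_hg_h(y,u)$ over $\mathcal Y$. Among the boxes whose first program is feasible, we keep the pair of solutions with the least $\Phi$.

For a given box, the sum of the two objectives lies between $\Phi-3/n$ and $\Phi$ at every feasible pair. Some box admits a zero of $\Phi$, so the pair that we keep has $\Phi\le3/n$. By lemmas 6 and 1, it is a $4\Omega/n$-equilibrium. $\square$

The hard markets of section 3 have $r=0$. Theorem 1 would thus be false if $\Omega/\varepsilon$ were required to be polynomially bounded. For arbitrary $r\le|K|$, the algorithm runs in exponential time. Together with theorem 1, this gives the following.

**Corollary 2.** *Let a two arc market and rationals $\varepsilon,R>0$ be given in binary. Suppose that agent 2 either earns at least $2R$ in every $\varepsilon$-equilibrium, or at most $R$ in every $\varepsilon$-equilibrium. Deciding which case holds is EXPTIME-complete.*

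## 5 Bounded Arcs Tarification Game

We finally show that, without a bound on the number of selective clients, tarification games are as general as finite games. Fix $m\ge2$, and consider a game with $m$ players, $n$ strategies per player, and rational payoffs $A_i\in[0,1]$. We name the strategies $2,4,\dots,2n$, so that the pure profiles form the set $\mathcal P=\{2,4,\dots,2n\}^m$.

We first build a market in which each agent is indifferent between these tariffs, whichever of them the others choose. We then perturb it. As in the theory of discrete choice (see Armstrong and Vickers [1]), the client population is obtained by taking differences of a single potential function.

Put $U=2n+1$, $C=2mU$ and $\eta=1/(2^{m+3}mU^{m+1})$. Let $\gamma(0)=C$, let $\gamma(l)=1/l$ for $1\le l\le U$, and let $\gamma$ vanish at all other integers. Let $c(l)=\sum_{l'\le l}\gamma(l')$.

Let $E_i\in\mathbb Z^m$ have ones in its first $i$ coordinates and zeros elsewhere. The points $P-E_i$ with $P\in\mathcal P$ and $0\le i\le m$ are distinct. We may therefore define

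$$F(P-E_i)=-\sum_{j\le i}\frac{A_j(P)}{P_j},$$

and $F=0$ on the rest of $\mathbb Z^m$. Let $f$ be obtained from $F$ by taking a backward difference in every coordinate. Then $f$ is supported on $\{1,\dots,U\}^m$, and $|f|\le2^{m-1}m$. Put

$$g(z)=\prod_j\gamma(z_j)+\eta f(z),\qquad G(z)=\sum_{z'\le z}g(z')=\prod_jc(z_j)+\eta F(z).$$

The function $\mu(z)=g(z)-g(z+E_m)$ is supported on $\{-1,\dots,U\}^m$. For each nonzero $z\in\{0,\dots,U\}^m$ we create a client with value $z_i+\frac{m+1-i}{m+1}$ for arc $i$. His demand $d(z)$ is the sum of $\mu(z')$ over all $z'$ whose coordinatewise positive part is $z$.

We say that a tariff is *near* $P_i$ if it lies in $(P_i-\frac1{m+1},P_i]$.

**Lemma 7.** *All demands $d(z)$ are positive. If $P\in\mathcal P$ and every tariff $p_j$ is near $P_j$, then the demand of these clients on arc $i$ is*

$$\frac1{P_i}\Big(\prod_{j<i}c(P_j-1)\prod_{j>i}c(P_j)+\eta A_i(P)\Big).\tag{14}$$

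*Proof.* Put $\gamma'(0)=C+1$, and $\gamma'(l)=\gamma(l+1)$ for $l\ge1$. Then

$$d(z)=\prod_j\gamma(z_j)-\prod_j\gamma'(z_j)+\eta\big(f(z)-f(z+E_m)\big).$$

Since $z\neq0$, the ratio of the second product to the first is at most

$$(1+1/C)^{m-1}(1-1/U)\le e^{-1/(2U)}\le1-1/(4U).$$

The first product is at least $U^{-m}$. Hence $d(z)\ge U^{-m-1}/4-\eta2^mm>0$.

At the given tariffs, the surplus of client $z$ on arc $j$ has integer part $z_j-P_j$, and the fractional parts strictly decrease with $j$. So he takes the least index that maximizes $z_j-P_j$, provided that the maximum is nonnegative.

Apply this rule to all of $\mathbb Z^m$. It treats a point and its positive part alike, because $P_j\ge2$. The points sent to arc $i$ form disjoint rays $\{z+lE_m:l=0,1,\dots\}$. Their initial points are those with

$$z_i=P_i,\qquad z_j\le P_j-1\ \ (j<i),\qquad z_j\le P_j\ \ (j>i).$$

The sum of $\mu$ along a ray telescopes to the value of $g$ at its initial point. The demand on arc $i$ is therefore $G(P-E_{i-1})-G(P-E_i)$, which equals (14). $\square$

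**Theorem 3.** *Let $m\ge2$ be fixed. Given a game with $m$ players, strategies $2,4,\dots,2n$ and rational payoffs in $[0,1]$, we can compute in polynomial time a market with $m$ arcs whose equilibria are exactly the Nash equilibria of the game. Every $\varepsilon$-equilibrium of the market rounds to an $\varepsilon(1+2m\Omega)/\eta$-equilibrium of the game, where $\Omega$ and $1/\eta$ are polynomially bounded in $n$.*

*Proof.* Let $\Omega_0$ be the bound $\Omega$ for the clients above, and put $\Lambda=2n(m+1)(\Omega_0+1)$. For each agent we add $n$ clients who value only his arc, at $2,4,\dots,2n$. We choose their demands so that those with value at least $2j$ have total demand $\Lambda/(2j)$. The number of clients and all values and demands are polynomially bounded in $n$, and hence so is $\Omega$.

At a tariff $p\in(2j-2,2j]$, the new clients pay the agent $\Lambda p/(2j)$. A tariff that is near no strategy therefore earns at most $\Lambda-1$ in total, whereas the tariff $2$ earns at least $\Lambda$.

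If all tariffs are near a profile $P\in\mathcal P$, the demands are positive and depend only on $P$. Raising $p_i<P_i$ to $P_i$ then strictly increases $R_i$. Hence all equilibria are supported on $\mathcal P$, and against such profiles only deviations to $2,4,\dots,2n$ need to be considered. By (14), $R_i(P)$ equals $\eta A_i(P)$ plus a function that does not depend on $P_i$. So the two games have the same equilibria.

In an $\varepsilon$-equilibrium, each agent is near no strategy with probability at most $\varepsilon$. Round such tariffs to $2$, and all other tariffs to the strategy they are near. This lowers an agent's expected revenue by at most $m\varepsilon\Omega$. It raises the revenue of a deviation to one of the strategies by at most $m\varepsilon\Omega$. Dividing by $\eta$ gives the claim. $\square$

Chen et al. [6] proved that, for every $c>0$, finding an $n^{-c}$-equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-complete. Theorem 3 transfers this hardness to two arcs, and lemma 1 gives the reverse reduction.

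**Corollary 3.** *Finding a finitely supported $\varepsilon$-equilibrium of a two arc market, with $\lceil\Omega/\varepsilon\rceil$ given in unary, is PPAD-complete. Unless PPAD is solvable in polynomial time, no algorithm does this for all two arc markets in time polynomial in the input size and $\Omega/\varepsilon$.*

## 6 Conclusion

We have shown that bounding the number of tariff arcs no longer makes tarification tractable once the arcs have different owners. On the same two arc networks, a single owner can optimize in polynomial time, while no polynomial algorithm can estimate an owner's equilibrium revenue within a constant factor. The difficulty has two separate sources. Exponential precision makes the revenue problem EXPTIME-complete, even without selective clients. An unbounded number of selective clients makes equilibrium computation PPAD-complete, even at polynomial precision.

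Several questions remain. Our upper bound concerns $\varepsilon$-equilibria, and we do not know whether the revenue of an exact equilibrium can be approximated in exponential time. The markets of theorem 1 have demands of very different sizes, and the case of unit demands with values in binary is open. It would also be interesting to know whether theorem 2 extends to clients who use both arcs in series, or to the fixed charge tariffs of [11].

## References

[1] M. Armstrong and J. Vickers. Which demand systems can be generated by discrete choice? *Journal of Economic Theory*, 158:293–307, 2015.

[2] M. Babaioff, B. Lucier, and N. Nisan. Bertrand networks. In *Proceedings of the 14th ACM Conference on Electronic Commerce*, 2013. arXiv:1304.6806.

[3] M. Bouhtou, A. Grigoriev, S. van Hoesel, A. F. van der Kraaij, F. C. R. Spieksma, and M. Uetz. Pricing bridges to cross a river. *Naval Research Logistics*, 54:411–420, 2007.

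[4] I. Caragiannis, X. Chatzigeorgiou, P. Kanellopoulos, G. A. Krimpas, N. Protopapas, and A. A. Voudouris. Efficiency and complexity of price competition among single-product vendors. *Artificial Intelligence*, 248:9–25, 2017.

[5] S. Chawla and T. Roughgarden. Bertrand competition in networks. In *Proceedings of the 1st International Symposium on Algorithmic Game Theory*, 2008.

[6] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

[7] U. Feige and J. Kilian. Making games short. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, 1997.

[8] J. Feigenbaum, D. Koller, and P. Shor. A game-theoretic classification of interactive complexity classes. In *Proceedings of the 10th Structure in Complexity Theory Conference*, 1995.

[9] M. Hajiaghayi and S. Shin. Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216, 2026.

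[10] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, 117:285–306, 1965.

[11] S. van Hoesel, A. F. van der Kraaij, C. Mannino, G. Oriolo, and M. Bouhtou. Polynomial cases of the tarification problem. *METEOR Research Memorandum* 053, Maastricht University, 2003.

[12] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, 2014.

[13] R. Kannan and T. Theobald. Games of fixed rank: a hierarchy of bimatrix games. *Economic Theory*, 42:157–173, 2010.

[14] M. Labbé, P. Marcotte, and G. Savard. A bilevel model of taxation and its application to optimal highway pricing. *Management Science*, 44:1608–1622, 1998.

[15] J. H. van Lint. *Introduction to Coding Theory*. Springer, third edition, 1999.

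[16] P. J. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica*, 67:1029–1056, 1999.

[17] S. Roch, G. Savard, and P. Marcotte. An approximation algorithm for Stackelberg network pricing. *Networks*, 46:57–67, 2005.

[18] A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM*, 39:878–880, 1992.
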